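\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}

\title{Audit-ANOVA: Testing exact interaction structure under arbitrary feature dependence with a nearly optimal number of evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black-box prediction model is often explained by screening its interactions and fitting a functional ANOVA model with those that remain. When the input features are dependent, small screening scores need not mean that the remaining interactions suffice on the data distribution. In this study, we determine how many evaluations of the black box are needed to test this. A test receives $n$ observations from an unknown, arbitrary distribution and can evaluate the black box exactly. It must accept if the black box is an ANOVA model with the given interactions, and reject if every such model disagrees with it with probability at least $\eps$. Suppose that there are $p$ features and $s$ interactions of bounded order, and that the largest number of interactions containing one feature is $\Delta$. For $n\gtrsim(\log p)^2/\eps$, we give a test that uses $(\Delta+s/n)/\eps$ evaluations, up to a power of $\log p$, and needs no smoothness. For continuous features, we prove a lower bound of order $(\Delta+s/n)/\eps$ for every set of interactions and every test. Thus, with enough data, a model with boundedly many interactions per feature can be tested with $\operatorname{polylog}(p)/\eps$ evaluations, while the full model of order $K$ needs order $p^{K-1}/\eps$ evaluations however large the dataset is. A polynomial-time version of the test has $\Delta^2$ in place of $\Delta$.
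\end{abstract}

\section{Introduction}

Tree ensembles and neural networks predict well, but their predictions are hard to inspect. A common remedy is to replace a trained model $f$ by a functional ANOVA model
\begin{equation}\label{eq:anova}
g(x)=\beta_0+\sum_{S\in\cR}g_S(x_S),
\end{equation}
where $\cR$ is a collection of small sets of features. The components can be examined one at a time, and $\cR$ itself tells which features act together.

Meta-ANOVA, proposed by Choi et al.\ \cite{choi}, chooses $\cR$ before fitting any component. It evaluates $f$ at points assembled from different observations and discards the interactions whose finite-difference scores are small. The procedure rests on a criterion for a family of interactions to vanish exactly. Choi et al.\ prove that their scores are estimated consistently in fixed dimension, under smoothness and sup-norm accuracy assumptions.

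This leaves open whether the retained interactions can reproduce $f$ on the distribution $P$ of the data. Assembled points follow a law other than $P$, and for dependent features the two laws can be very different. One could fit (\ref{eq:anova}) and measure its error. However, this is the expensive step that screening is meant to precede, and without smoothness no fixed sample size suffices for it. We therefore ask how many observations and evaluations are needed to validate $\cR$, without fitting and without assumptions on $P$.

In this paper, we answer the exact version of this question for every $\cR$ of bounded order, up to logarithmic factors. Let $s$ be the number of interactions in $\cR$, main effects included, and let $\Delta$ be the largest number of them that contain one feature. Suppose that there are $p$ continuous features and $n\gtrsim(\log p)^2/\eps$ observations. Then separating models of the form (\ref{eq:anova}) from functions that disagree with each of them with $P$-probability at least $\eps$ takes
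\begin{equation}\label{eq:rate}
\frac1\eps\Big(\Delta+\frac sn\Big)
\end{equation}
evaluations, up to a power of $\log p$. Informally, one evaluation can examine many interactions at once, but only a bounded number per observation and a bounded number per feature.

Our contributions are the following.
\begin{itemize}
\item We propose a test, Audit-ANOVA, that attains (\ref{eq:rate}) up to a power of $\log p$ for every measurable $f$ and every $P$. It never rejects a function of the form (\ref{eq:anova}).
\item For continuous features and every $\cR$, we prove that order (\ref{eq:rate}) is necessary. The bound covers adaptive tests with two-sided error, and it holds even if $P$ has a density bounded below.
\item We show that dependence has a polynomial cost. On a fixed finite grid with the uniform distribution, the full model of order $K$ can be tested with a number of evaluations independent of $p$ \cite{ass}. For dependent continuous features, order $p^{K-1}$ evaluations are necessary, and with enough data they suffice up to logarithms.
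\end{itemize}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:method} presents the test and the theorems, Section \ref{sec:examples} applies them to common models, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Related works}\label{sec:related}

\subsection{Interaction screening}

Scores for the interactions of a black box go back to Hooker \cite{hooker04}, Liu and Owen \cite{liuowen}, and Friedman and Popescu \cite{friedman}. Meta-ANOVA \cite{choi} combines a derivative-based score with an Apriori search, and Jia et al.\ \cite{jia} select interactions by distilling foundation models. For dependent features, the ANOVA decomposition is usually studied under conditions on the joint density \cite{stone,hooker07,ferrere}. Algorithms that recover interactions from point queries \cite{tyagi,erginbas} assume that the function is a sparse model, which is the assumption we test.

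Slack et al.\ \cite{slack} showed that a model can mislead an explanation method by acting differently on data and on perturbed points. Our lower bound uses a function of this kind and applies to all tests at once.

\subsection{Property testing}

Our problem is one of distribution-free property testing \cite{ggr,hk}. Under the uniform distribution on a finite grid, additivity can be tested with $O(1/\eps)$ evaluations \cite{dg,bp}. Amireddy, Srinivasan and Sudan \cite{ass} test the full model of order $K$, which they call junta-degree $K$, at a cost that depends on the number of feature values but not on $p$. These are the closest results that we know, and they do not cover dependent features.

For some properties, dependence costs little. This is so for having few relevant binary variables \cite{chen,bshouty}, and for testable properties that admit cheap self-correction \cite{hk}. The latter include low-degree polynomials of binary features \cite{bss,abpss}. We show that interactions of continuous features behave differently.

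Several of our tools come from earlier work. Decoding a polynomial on each Boolean subcube and then gluing the coefficients is the scheme of \cite{dg,dfh}, which builds on direct product testing \cite{ds}. We use the low-degree test of \cite{bss} and a weak form of the local corrector of \cite{abpss}. The new steps are gluing under an arbitrary distribution and testing the support of a polynomial at cost about $\Delta$. The first uses repeated recombination, as in \cite{rrs}, and a planting argument in the spirit of \cite{mnsz}. The second uses a conditional test of the type in \cite{diaconis}, and the principle that small entropy increments force almost invariance \cite{kv}.

\section{Proposed method}\label{sec:method}

Section \ref{sec:problem} defines the problem and states the main theorems. Section \ref{sec:local} attaches interaction coefficients to a single input point. Section \ref{sec:algorithm} gives the algorithm, which tests whether these coefficients come from one global model.

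\subsection{Testing a set of interactions}\label{sec:problem}

Let $\cX=\prod_{j=1}^p\cX_j$, where the $\cX_j$ are nonempty Borel subsets of $\mathbb R$. Let $f:\cX\to\mathbb R$ be Borel and let $P$ be a distribution on $\cX$. Throughout, $1\le K<p$, $0<\eps\le1/4$, and $C_K$ denotes a constant that depends only on $K$.

Let $\cR$ be a nonempty collection of nonempty subsets of $[p]$, each of size at most $K$. Let $\cF_\cR$ be the set of functions (\ref{eq:anova}) with Borel components. We assume that $\cR$ contains the nonempty subsets of each of its members, since adding them does not change $\cF_\cR$. Put
\[
s=|\cR|,\qquad \Delta=\max_{j\in[p]}|\{S\in\cR:j\in S\}|,\qquad
d_P(f,\cR)=\inf_{g\in\cF_\cR}P\{x:f(x)\ne g(x)\}.
\]

\begin{definition}
An \emph{$\eps$-test for $\cR$} with $n$ observations and $Q$ evaluations is a randomized procedure that receives $n$ independent draws from $P$ and obtains the exact value of $f$ at no more than $Q$ points of $\cX$, possibly chosen adaptively. For every $f$ and $P$, it accepts with probability at least $2/3$ if $f\in\cF_\cR$, and it rejects with probability at least $2/3$ if $d_P(f,\cR)\ge\eps$.
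\end{definition}

We use the abbreviations
\[
b=\lceil\log_2(p+1)\rceil,\qquad J=48(b+1)^2,\qquad D=\lceil1/\eps\rceil .
\]
The next two theorems are the main results. They are proved in Sections \ref{app:upper} and \ref{app:lower} of the Appendix.

\begin{theorem}\label{thm:upper}
Let $n\ge JD$. For every $\cR$, Algorithm \ref{alg} is an $\eps$-test with $n$ observations and at most
\[
\frac{C_K\,b^{C_K}}{\eps}\Big(\Delta+\frac sn\Big)
\]
evaluations. Its evaluation points do not depend on the values of $f$, and it accepts every $f\in\cF_\cR$ with probability one.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\cX=[0,1]^p$. For every $\cR$, every $\eps$-test with $n$ observations and $Q$ evaluations satisfies
\[
n\ge\frac1{6\eps}\qquad\text{and}\qquad Q\ge\frac{1}{9\cdot2^K\eps}\max\Big\{\Delta,\frac sn\Big\}.
\]
This holds even if the test only has to be correct when $f$ is piecewise constant on a grid and $P$ has a density that is at least $1/2$ everywhere.
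\end{theorem}

\begin{remark}\label{rem:exact}
If $d_P(f,\cR)<\eps$, then some model (\ref{eq:anova}) reproduces $f$ on more than a fraction $1-\eps$ of the population. If $f$ takes values in $[0,1]$, that model clipped to $[0,1]$ has mean squared error below $\eps$. On the other hand, the null hypothesis is exact, as in Theorem 3.1 of \cite{choi}. A rejection by Algorithm \ref{alg} proves $f\notin\cF_\cR$, but it does not exclude a good approximation.
\end{remark}

\subsection{Local interaction coefficients}\label{sec:local}

Fix any anchor $z\in\cX$. We identify $w\in\{0,1\}^p$ with a subset of $[p]$ and write $w_T=\prod_{j\in T}w_j$. Polynomials on a Boolean cube are always multilinear. For $y\in\cX$, let $y[w]$ be the point that equals $y$ on $w$ and $z$ elsewhere, and put
\[
\phi_y(w)=f(y[w]).
\]
If $f\in\cF_\cR$, then $\phi_y$ is a polynomial whose nonconstant monomials are indexed by members of $\cR$, and the coefficient of $w_S$ depends only on $y_S$. This is the anchored decomposition \cite{kuo}. Computing all of these coefficients at $O(1/\eps)$ observations gives a test with $O(s/\eps)$ evaluations. To do better, we check the coefficients without computing them.

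Let $\kappa=(6Kb+1)^K$ and $\gamma=1/(8\kappa)$. We call $y$ \emph{regular} if $\phi_y$ differs from a polynomial of degree at most $K$ on at most a fraction $\gamma$ of $\{0,1\}^p$. A nonzero polynomial of degree at most $K$ is nonzero on at least a fraction $2^{-K}>2\gamma$ of the cube, so this polynomial is unique. We write it as
\[
G_y(w)=\sum_{|T|\le K}c_T(y)\,w_T ,
\]
and we set $G_y=0$ if $y$ is not regular.

\begin{definition}\label{def:checks}
A point $y$ is \emph{faithful} if it is regular, $G_y([p])=f(y)$, $G_y(\emptyset)=f(z)$, and $c_T(y)=0$ for all nonempty $T\notin\cR$. For $U\subseteq[p]$, the pair $(y,U)$ is \emph{consistent} if $y$ and $y[U]$ are regular and $c_T(y)=c_T(y[U])$ for all $T\subseteq U$ with $|T|\le K$.
\end{definition}

Three lemmas let us check these properties. The first is quoted from the literature.

\begin{lemma}[Bafna, Srinivasan and Sudan \cite{bss}]\label{lem:bss}
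For every $\delta\in(0,1)$, there is a nonadaptive test that evaluates $\phi:\{0,1\}^p\to\mathbb R$ at no more than $C_K\delta^{-C_K}$ points and has the following properties. It always accepts a polynomial of degree at most $K$. It rejects with probability at least $2/3$ if $\phi$ differs from every such polynomial on more than a fraction $\delta$ of the cube. For fixed $K$, it runs in time polynomial in $p$ and $1/\delta$.
\end{lemma}

The second is a weak form of the local correction theorem of \cite{abpss}. Section \ref{app:correct} gives a short proof along their lines.

\begin{lemma}\label{lem:correct}
Given $w\in\{0,1\}^p$, a nonadaptive randomized procedure evaluates $\phi$ at no more than $\kappa$ points and returns a number with the following property. If $\phi$ differs from a polynomial $G$ of degree at most $K$ on at most a fraction $\gamma$ of the cube, the number is $G(w)$ with probability at least $3/4$. If $\phi=G$, it is always $G(w)$.
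\end{lemma}

The third detects a monomial outside $\cR$. It compares two random designs with the same moments on $\cR$. Although $s$ moments are matched, the designs need only about $\Delta$ points. The proof is in Section \ref{app:moments}.

\begin{lemma}\label{lem:moments}
Let $L$ be the least positive integer with $2\Delta\ln(L+1)\le4^{-K}L$, so that $L\le C_K\Delta\ln(2\Delta)$. Draw $W=(w^1,\dots,w^L)$ uniformly from $(\{0,1\}^p)^L$ and put $\mu(W)=(\sum_iw^i_S)_{S\in\cR}$. Given $W$, draw $\tilde W$ uniformly among the designs with $\mu(\tilde W)=\mu(W)$. Let $G=\sum_{|T|\le K}c_Tw_T$. If $c_T=0$ for all nonempty $T\notin\cR$, then
\[
\sum_{i=1}^LG(w^i)=\sum_{i=1}^LG(\tilde w^i).
\]
Otherwise this equality fails with probability at least $2^{-K-3}$.
\end{lemma}

Together, the lemmas give the two subroutines of our algorithm (Section \ref{app:checks}).

\begin{proposition}\label{prop:checks}
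There is a nonadaptive check of faithfulness with at most $C_Kb^{C_K}\Delta$ evaluations of $f$, and a nonadaptive check of consistency with at most $C_Kb^{C_K}$ evaluations. Each rejects with probability at least $1/2$ if its property fails. Neither ever rejects if $f\in\cF_\cR$.
\end{proposition}

\subsection{Audit-ANOVA algorithm}\label{sec:algorithm}

At a faithful point, $f(x)=f(z)+\sum_{S\in\cR}c_S(x)$. It remains to test that $c_S(x)$ depends only on $x_S$, for all $S$ simultaneously. Put
\[
m=\lfloor n/J\rfloor\ge D,\qquad r=\min\{\lfloor\log_2m\rfloor,\,b\}.
\]
The algorithm has $J$ rounds. Each round uses a fresh batch of $m$ observations $X^1,\dots,X^m$, whose indices are read modulo $m$.

\paragraph{Step 1: Grouping the interactions.}
A member of $\cR$ meets fewer than $K\Delta$ others. Greedy coloring therefore splits $\cR$ into at most $K\Delta$ classes of pairwise disjoint sets. Cut each class into as few groups as possible, with at most $2^r-1$ sets in each group. Since $2^r-1\ge\min\{m/4,p\}$ and $s\le p\Delta$, the resulting partition $\mathcal M$ satisfies
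\begin{equation}\label{eq:groups}
|\mathcal M|\le(K+1)\Delta+4s/m .
\end{equation}
For each $M\in\mathcal M$, choose a labeling $\lambda_M:[p]\to\{0,\dots,2^r-1\}$ such that every $S\in M$ is exactly the set of features carrying one label. One label is left for the features that $M$ does not cover. For $1\le i\le r$ and $e\in\{0,1\}$, let $U_{M,i,e}$ be the set of features whose label has $i$th binary digit $e$, counting from the least significant digit.

\paragraph{Step 2: Checking data points.}
Check that $X^1,\dots,X^D$ are faithful.

\paragraph{Step 3: Checking recombined points.}
For $M\in\mathcal M$, $0\le t\le r$ and $1\le u\le D$, define the point $Y^{M,t,u}$ by
\begin{equation}\label{eq:hybrid}
Y^{M,t,u}_j=X_j^{\,u+(\lambda_M(j)\bmod 2^t)},\qquad j\in[p].
\end{equation}
For $t=0$ this is an observation. For $t=r$, the interactions in $M$ take their values from distinct observations. We call $y$ \emph{$M$-consistent} if $(y,U_{M,i,e})$ is consistent for all $i$ and $e$. Check that each $Y^{M,t,u}$ is $M$-consistent.

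\begin{algorithm}[h]
\caption{Audit-ANOVA}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} black box $f$, interactions $\cR$, level $\eps$, and $n\ge JD$ observations.
\STATE Construct $\mathcal M$ and the labelings $\lambda_M$.
\FOR{each of $J$ disjoint batches $X^1,\dots,X^m$}
\STATE Check the faithfulness of $X^u$ for $1\le u\le D$.
\STATE Check the consistency of $(Y^{M,t,u},U_{M,i,e})$ for all $M,t,u,i,e$.
\ENDFOR
\STATE Reject if any check rejects, and accept otherwise.
\end{algorithmic}
\end{algorithm}

The analysis rests on the following gluing theorem, proved in Section \ref{app:glue}.

\begin{theorem}\label{thm:glue}
Suppose that $n\ge JD$ and $d_P(f,\cR)\ge\eps$. With probability at least $1/(12(r+1)^2)$ over one batch, either some $X^u$ with $1\le u\le D$ is not faithful, or some $Y^{M,t,u}$ is not $M$-consistent.
\end{theorem}

An observation may have just one wrong coefficient among $s$, so a union bound over the coefficients would be too costly. Instead, the proof follows one wrong coefficient while the other features are gradually resampled. A recombined point keeps only a small part of each observation, but it draws on correspondingly many observations. A second moment bound shows that these two effects cancel.

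\subsection{Remarks about computational complexity}

Theorems \ref{thm:upper} and \ref{thm:lower} count evaluations of $f$. For fixed $K$, every step of Algorithm \ref{alg} takes a number of arithmetic operations polynomial in $p$ and $n$, except possibly the draw of $\tilde W$ in Lemma \ref{lem:moments}. We do not know an efficient method for that draw. It depends only on $\cR$, and it is unnecessary when $\cR$ contains all nonempty sets of size at most $K$. For general $\cR$, it can be avoided by using more evaluations (Section \ref{app:time}).

\begin{proposition}\label{prop:time}
For fixed $K$, there is a test that uses a number of arithmetic operations polynomial in $p$ and $n$, and that satisfies Theorem \ref{thm:upper} with $\Delta^2$ in place of $\Delta$.
\end{proposition}

\section{Examples}\label{sec:examples}

Table \ref{tab} evaluates (\ref{eq:rate}) for common structures.

\begin{table}[h]
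\centering
\caption{Optimal number of evaluations for continuous features, fixed $K$ and $n\ge JD$, up to a power of $\log p$. Each model contains all main effects.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Model & $s$ & $\Delta$ & $\eps\times$ evaluations\\
\midrule
Additive & $p$ & $1$ & $1+p/n$\\
Boundedly many interactions per feature & $\asymp p$ & $\asymp1$ & $1+p/n$\\
Pairs in a graph with $e$ edges and maximum degree $d$ & $p+e$ & $d+1$ & $d+1+(p+e)/n$\\
One feature paired with all the others & $2p-1$ & $p$ & $p$\\
All interactions of order at most $K$ & $\asymp p^K$ & $\asymp p^{K-1}$ & $p^K/\min\{n,p\}$\\
\bottomrule
\end{tabular}
\end{table}

The second and fourth models have about the same number of components. With enough data, their costs nevertheless differ by a factor of nearly $p$. Hence a screening rule whose output is to be validated should limit the number of interactions per feature, as well as their total number.

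In property testing, observations and evaluations are usually charged equally. Minimizing $n+Q$ in the two theorems gives the following result.

\begin{corollary}
For $\cX=[0,1]^p$ and fixed $K$, the least value of $n+Q$ among $\eps$-tests for $\cR$ is $\Delta/\eps+\sqrt{s/\eps}$, up to a power of $\log p$. In particular, for fixed $\eps$, distribution-free testing of additivity costs $\sqrt p$ up to logarithmic factors.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We have determined, up to logarithmic factors, the cost of testing any set of interactions of bounded order when continuous features are arbitrarily dependent. The cost depends on the set only through its size and its largest number of interactions per feature. The test can be run on fresh data after Meta-ANOVA or any other screening method.

The results concern exact structure, as explained in Remark \ref{rem:exact}, and we have not studied the practical size of the logarithmic factors. It would be useful to know the optimal cost of tests that must also accept approximate ANOVA models. It also remains open whether (\ref{eq:rate}) can be attained in polynomial time for every $\cR$.

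\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:correct}}\label{app:correct}

We first note that a polynomial of degree at most $K$ that vanishes on $K+1$ consecutive Hamming levels of a cube vanishes everywhere. Indeed, a point on the next level above or below is a corner of a $(K+1)$-dimensional subcube whose other points lie on those levels. The alternating sum of the polynomial over this subcube is zero, so the polynomial vanishes at that point too.

Consider Boolean variables $\sigma_{i,l}$ for $0\le i<b$ and $1\le l\le6K$. Put
\[
h_i=\sum_l\sigma_{i,l}-3K,\qquad
\Sigma_k=\Big\{\sigma:\Big|\sum_{i\ge k}2^{i-k}h_i\Big|\le K\Big\}\quad(0\le k\le b).
\]
The set $\Sigma_b$ is the whole cube. Suppose that a polynomial $H$ of degree at most $K$ vanishes on $\Sigma_k$, where $k<b$. Take $\sigma\in\Sigma_{k+1}$, so that $a=\sum_{i>k}2^{i-k-1}h_i$ satisfies $|a|\le K$. Freeze all variables except those with first index $k$. The restricted polynomial vanishes whenever $|h_k+2a|\le K$. This condition describes $2K+1$ consecutive levels within the range $[-3K,3K]$ of $h_k$. Hence the restriction is zero, and $H(\sigma)=0$. By induction, if $H$ vanishes on $\Sigma_0$, then $H=0$.

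It follows that evaluations at points of $\Sigma_0$ span the dual of the space of polynomials of degree at most $K$. This space has dimension at most $\kappa$. So there are points $\sigma^1,\dots,\sigma^\kappa\in\Sigma_0$ and real numbers $\alpha_1,\dots,\alpha_\kappa$ such that $H(0)=\sum_k\alpha_kH(\sigma^k)$ for all such $H$. They can be found by linear algebra over the $2^{6Kb}=p^{O(K)}$ points of the cube.

Independently assign each $j\in[p]$ to a variable $\tau(j)$, choosing $(i,l)$ with probability $2^i/(6K(2^b-1))$. Let $w(\sigma)_j=w_j\oplus\sigma_{\tau(j)}$, and return $\sum_k\alpha_k\phi(w(\sigma^k))$. The map $\sigma\mapsto G(w(\sigma))$ has degree at most $K$. Hence the output is $G(w)$ whenever $\phi=G$ at all the evaluated points.

For fixed $\sigma\in\Sigma_0$, the coordinates of $w(\sigma)$ are independent, and their means are within $1/(6p)$ of $1/2$. The law of $w(\sigma)$ thus has density at most $(1+1/(3p))^p<2$ with respect to the uniform law. The probability of an error is at most $2\gamma\kappa=1/4$. \hfill$\square$

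\subsection{Proof of Lemma \ref{lem:moments}}\label{app:moments}

The first assertion follows from $\mu(W)=\mu(\tilde W)$. For the second, choose a nonempty $T\notin\cR$ with $c_T\ne0$ that is maximal under inclusion. No superset of $T$ belongs to $\cR$, so every proper superset of $T$ has coefficient zero. Fix $v\in T$ and put $\pi=T\setminus\{v\}$.

Write $w^i=(y^i,u_i)$, where $u_i$ is coordinate $v$ and $y^i$ consists of the other coordinates. Let $\mathbf y=(y^1,\dots,y^L)$, and define
\[
h(y)=\Big((y_{S\setminus\{v\}})_{S\in\cR,\,S\ni v},\ \sum_{T'\ni v}c_{T'}\,y_{T'\setminus\{v\}}\Big),
\qquad (A,B)=\sum_{i=1}^Lu_i\,h(y^i).
\]
Here $A$ has at most $\Delta$ entries, each in $\{0,\dots,L\}$, and $B$ is real. Alternating summation over the coordinates in $\pi$ annihilates every monomial that does not contain $\pi$. Therefore, for every $y$,
\begin{equation}\label{eq:relation}
\sum_{\sigma\subseteq\pi}(-1)^{|\sigma|}h(y\oplus\sigma)=(0,\pm c_T).
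\end{equation}

Let $\beta$ be the probability that the two sums in the lemma differ. Given $\mu(W)$, these sums are independent and identically distributed. Hence $\sum_iG(w^i)$ equals its conditional mode with probability at least $1-\beta$. Now $\mu(W)$ is a function of $(\mathbf y,A)$, and $\sum_iG(w^i)-B$ is a function of $\mathbf y$. So there is a function $\psi$ with $\Pr(B\ne\psi(\mathbf y,A))\le\beta$. For $e\in\{0,1\}$, put
\[
\beta_e=\Pr(B\ne\psi(\mathbf y,A)\mid\mathbf y,\,u_L=e),\qquad\text{so that}\quad \E(\beta_0+\beta_1)\le2\beta .
\]

Let $\nu$ be the law of $\sum_{i<L}u_ih(y^i)$ given $y^1,\dots,y^{L-1}$. For a fixed vector $\zeta$, let $\nu+\zeta$ be the translate of $\nu$, and put
\[
\|\zeta\|=\E\,\TV(\nu,\nu+\zeta).
\]
This function is symmetric and subadditive. Given $\mathbf y$, the law of $(A,B)$ is $\nu$ when $u_L=0$, and it is $\nu+h(y^L)$ when $u_L=1$. We bound $\|(0,c_T)\|$ from both sides.

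\emph{Upper bound.} Let $\delta(\mathbf y)$ be the total variation distance between the $A$-marginals of these two laws. The $u_i$ are independent given $\mathbf y$, and the pairs $(y^i,u_i)$ are exchangeable. Pinsker's inequality and the superadditivity of mutual information for independent inputs give
\[
\tfrac12\E\,\delta(\mathbf y)^2\le I(u_L;A\mid\mathbf y)=\frac1L\sum_{i=1}^LI(u_i;A\mid\mathbf y)\le\frac{H(A\mid\mathbf y)}L\le\frac{\Delta\ln(L+1)}L .
\]
Thus $\E\,\delta(\mathbf y)\le2^{-K}$. The law of $(A,B)$ given $\mathbf y$ and $u_L=e$ is within $\beta_e$ of the image of its $A$-marginal under $a\mapsto(a,\psi(\mathbf y,a))$. Hence
\[
\TV(\nu,\nu+h(y^L))\le\delta(\mathbf y)+\beta_0+\beta_1 .
\]
Since $y^L$ is independent of $\nu$, we obtain $\E\|h(y)\|\le2^{-K}+2\beta$ for uniform $y$. Each $y\oplus\sigma$ in (\ref{eq:relation}) is then uniform too, and subadditivity yields
\[
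\|(0,c_T)\|\le2^{K-1}(2^{-K}+2\beta)=\tfrac12+2^K\beta .
\]

\emph{Lower bound.} The graph of $\psi(\mathbf y,\cdot)$ has mass $1-\beta_0$ under $\nu$. Since $c_T\ne0$, it has mass at most $\beta_0$ under $\nu+(0,c_T)$. Hence $\|(0,c_T)\|\ge1-2\E\beta_0\ge1-4\beta$.

The two bounds give $\beta\ge1/(2^{K+1}+8)\ge2^{-K-3}$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:checks}}\label{app:checks}

Each check applies Lemma \ref{lem:bss} with $\delta=\gamma$ to $\phi_y$. The consistency check also applies it to $\phi_{y[U]}$. An irregular point causes rejection with probability at least $2/3$, so we may assume that the points are regular.

Whenever a value of $G_y$ or $G_{y[U]}$ is needed, we take the median of $C_Kb$ independent runs of Lemma \ref{lem:correct}. At most $C_Kp^{C_K}$ values are needed below. For a suitable constant, Hoeffding's inequality shows that all of them are correct with probability at least $0.9$.

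For faithfulness, compare $G_y([p])$ with $f(y)$ and $G_y(\emptyset)$ with $f(z)$. Also apply the comparison of Lemma \ref{lem:moments} to $G_y$, independently $2^{K+4}$ times. For consistency, compare $G_y(w)$ with $G_{y[U]}(w)$ at $2^{K+1}$ independent uniform subsets $w$ of $U$. If $(y,U)$ is not consistent, their difference is a nonzero polynomial on the subsets of $U$, so each comparison detects it with probability at least $2^{-K}$.

In both cases, a failure is detected with probability at least $1-e^{-2}-0.1>1/2$. The bounds on the number of evaluations follow from $\kappa\le C_Kb^K$ and $L\le C_K\Delta b$.

If $f\in\cF_\cR$, then $\phi_y=G_y$ for every $y$, and all computed values are exact. Every point is faithful, and $\phi_y(w)=\phi_{y[U]}(w)$ for $w\subseteq U$. So neither check rejects. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:glue}}\label{app:glue}

\emph{A global model.} The arrays $\phi_y$ of regular points are those in a certain finite union of linear subspaces, and decoding is linear on each subspace. Hence each $c_S$ is a Borel function.

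Let $S\in M\in\mathcal M$ and $a\in\prod_{j\in S}\cX_j$. Form a random point $Y$ by setting $Y_S=a$ and taking each of the other label classes of $\lambda_M$ from its own independent draw from $P$. Let $g_S(a)$ be the smallest median of $c_S(Y)$. This is a Borel function of $a$. An atom of mass greater than $1/2$ is the unique median, so
\begin{equation}\label{eq:median}
\Pr(c_S(Y)=c)\le1/2\qquad\text{for every }c\ne g_S(a).
\end{equation}
Put $g(x)=f(z)+\sum_{S\in\cR}g_S(x_S)$, which belongs to $\cF_\cR$. Let
\[
E=\{x:c_S(x)\ne g_S(x_S)\text{ for some }S\in\cR\},\qquad\eta=P(E).
\]
If $x$ is faithful and $x\notin E$, then $f(x)=g(x)$. Since $P(f\ne g)\ge\eps$, either the unfaithful points have probability at least $\eps/2$, or $\eta\ge\eps/2$. In the first case, one of $X^1,\dots,X^D$ is unfaithful with probability at least $1-e^{-1/2}>1/3$, and the theorem holds. From now on, assume $\eta\ge\eps/2$.

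\emph{Following one wrong coefficient.} For $x\in E$, let $S=S(x)$ be the first set, in a fixed ordering of $\cR$, with $c_S(x)\ne g_S(x_S)$. Let $M=M(x)$ be its group and $\ell=\ell(x)$ its label. We construct random points $Y_0,\dots,Y_r$.

At stage $t$, we have an array of points $(\xi^a)_{0\le a<2^t}$. The entry at position $\ell\bmod2^t$ is $x$, and the others are independent draws from $P$. Coordinate $j$ of $Y_t$ is coordinate $j$ of the entry at position $\lambda_M(j)\bmod2^t$. In particular, $Y_0=x$. To pass to stage $t+1$, let $e$ be digit $t+1$ of $\ell$. Move each $\xi^a$ to position $a+e2^t$, and fill the other positions with fresh draws.

The points $Y_t$ and $Y_{t+1}$ agree on $U=U_{M,t+1,e}$, and this set contains $S$. If both points are $M$-consistent, then
\[
c_S(Y_t)=c_S(Y_t[U])=c_S(Y_{t+1}[U])=c_S(Y_{t+1}).
\]
Given $x$, the point $Y_r$ has the law used to define $g_S(x_S)$. By (\ref{eq:median}), $c_S(Y_r)\ne c_S(x)$ with probability at least $1/2$. In that event, some $Y_t$ is not $M$-consistent.

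Let $q_t(x)$ be the probability that $Y_t$ is not $M(x)$-consistent. We have shown that $\sum_{t=0}^rq_t(x)\ge1/2$ for all $x\in E$. We can therefore fix $t$ such that
\begin{equation}\label{eq:level}
\int_Eq_t\,dP\ge\frac{\eta}{2(r+1)} .
\end{equation}

\emph{Finding the coefficient in the batch.} Let $\mathcal B$ be the event that, for some $M$ and $u$, the point $Y^{M,t,u}$ in (\ref{eq:hybrid}) is not $M$-consistent. For $x\in E$, put $a(x)=\ell(x)\bmod2^t$. Define
\[
Z=\sum_{i=1}^mZ_i,\qquad
Z_i=\sum_{u=1}^D\one\{X^i\in E,\ i\equiv u+a(X^i)\ (\mathrm{mod}\ m)\}.
\]
Since $D\le m$, the $Z_i$ are independent indicators. For each $x\in E$ and each $u$, exactly one $i$ satisfies the congruence. Hence
\[
\E Z=D\eta,\qquad \E Z^2\le D\eta+(D\eta)^2 .
\]
Fix $x\in E$ and $u$, and condition on $X^{u+a(x)}=x$. Since $2^t\le m$, the array $(X^{u+a})_{0\le a<2^t}$ has the law of the stage-$t$ array above. So $Y^{M(x),t,u}$ has the law of $Y_t$, and the conditional probability of $\mathcal B$ is at least $q_t(x)$. Integrating over $x$, summing over $u$ and using (\ref{eq:level}) gives
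\[
\E[Z\one_{\mathcal B}]\ge\frac{D\eta}{2(r+1)} .
\]
Finally, $D\eta\ge1/2$, and the Cauchy--Schwarz inequality yields
\[
\Pr(\mathcal B)\ge\frac{(\E[Z\one_{\mathcal B}])^2}{\E Z^2}\ge\frac1{4(r+1)^2}\cdot\frac{D\eta}{1+D\eta}\ge\frac1{12(r+1)^2}.
\]
This proves the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By Proposition \ref{prop:checks}, the algorithm is nonadaptive and never rejects $f\in\cF_\cR$. If $d_P(f,\cR)\ge\eps$, then Theorem \ref{thm:glue} and Proposition \ref{prop:checks} show that each round rejects with probability at least $1/(24(b+1)^2)$. The $J$ rounds are independent, so the acceptance probability is at most $e^{-2}<1/3$.

A round makes $D$ faithfulness checks and $2r(r+1)D|\mathcal M|$ consistency checks. The bound on the number of evaluations follows from (\ref{eq:groups}), $r\le b$, $D\le2/\eps$ and $m\ge n/(2J)$. \hfill$\square$

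\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix a test. We construct random instances that depend on an integer $q$. Every $o(1)$ refers to $q\to\infty$ with the other parameters fixed. The construction also uses a distribution $\varpi$ on $\cR$ and numbers $\theta\in(0,1/2]$ and $\alpha\in(0,1]$ with $\theta\alpha>\eps$. We choose these at the end.

\emph{The instances.} Cut each axis into $q$ equal intervals, and let $\bar x\in[q]^p$ be the cell containing $x$. Put $N=\lceil q^{K+1/2}\rceil$. Draw the following variables independently.
\begin{itemize}
\item The cells $v^1,\dots,v^N$ are uniform on $[q]^p$.
\item The interactions $S_1,\dots,S_N$ have law $\varpi$.
\item Each of $\xi_1,\dots,\xi_N$ is $0$ with probability $1-\alpha$ and is uniform on $[1,2]$ otherwise.
\item The table entries $\Gamma_S(a)$, for $S\in\cR$ and $a\in[q]^S$, are centered normal with variance $q^2$.
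\end{itemize}
With probability $1-\theta$, a draw from $P$ is uniform on $[0,1]^p$. With probability $\theta$, it is uniform on the cell $v^t$ for a uniform index $t\in[N]$. The density of $P$ is thus at least $1/2$. Put $A_t(x)=\{j:\bar x_j=v^t_j\}$, and define
\[
g(x)=\sum_{S\in\cR}\Gamma_S(\bar x_S),\qquad
h(x)=\sum_{t=1}^N\xi_t\,\one\{S_t\subseteq A_t(x),\ |A_t(x)|>K\},\qquad f=g+h .
\]
Both $f$ and $g$ are piecewise constant, and $g\in\cF_\cR$. The probability that a given cell agrees in more than $K$ coordinates with one of at most $N$ independent uniform cells is at most
\begin{equation}\label{eq:rare}
N\binom p{K+1}q^{-K-1}=o(1).
\end{equation}

\emph{The function $f$ is far from $\cF_\cR$.} Call $t$ \emph{good} if $\xi_t\ne0$ and $v^t$ agrees with every $v^{t'}$, $t'\ne t$, in at most $K$ coordinates. Let $N'$ be the number of good indices. By (\ref{eq:rare}), Markov's inequality and the law of large numbers, $N'/N\to\alpha$ in probability. Since $p>K$, we have $h=\xi_t$ on the cell of a good index $t$.

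Let $\mathcal V$ be the space of functions of the form (\ref{eq:anova}) on $[q]^p$. Its dimension is at most $sq^K$. The values of its members at any $sq^K+1$ cells therefore lie in a proper linear subspace. The nonzero $\xi_t$ are independent and have densities. So, almost surely, no member of $\mathcal V$ takes the value $\xi_t$ at $v^t$ for more than $sq^K$ good indices.

Now let $g'\in\cF_\cR$ be arbitrary. For each feature and each of its $q$ intervals, pick an independent uniform point of that interval. These choices give a point $\omega(v)$ in every cell $v$, uniformly distributed on that cell. The function $g'\circ\omega$ belongs to $\mathcal V$. Hence $g'(\omega(v^t))\ne h(\omega(v^t))$ for at least $N'-sq^K$ indices $t$. Averaging over $\omega$ and taking the infimum over $g'$ gives
\[
d_P(f,\cR)=d_P(h,\cR)\ge\theta\,\frac{N'-sq^K}N .
\]
The right side tends to $\theta\alpha>\eps$ in probability. Thus the test accepts $f$ with probability at most $1/3+o(1)$.

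\emph{Comparison with a true model.} Let $I\subseteq[N]$ be the set of indices used in drawing the $n$ observations, so that $|I|\le n$. Put
\[
g^*(x)=g(x)+\sum_{t\in I}\xi_t\,\one\{\bar x_{S_t}=v^t_{S_t}\}.
\]
We have $f(x)=g^*(x)$ unless $x$ is \emph{revealing}, by which we mean that one of the following holds:
\begin{enumerate}
\item[(i)] $|A_t(x)|>K$ for some $t\notin I$;
\item[(ii)] $\xi_t\ne0$, $S_t\subseteq A_t(x)$ and $|A_t(x)|\le K$ for some $t\in I$.
\end{enumerate}
Run the test on $f$, $g^*$ and $g$, with the same observations and the same internal randomness. The runs on $f$ and $g^*$ coincide unless the run on $g^*$ evaluates a revealing point.

Condition on everything except $\Gamma$. This fixes the set of revealing points. The tables of $g^*$ are those of $g$, shifted by a fixed vector of Euclidean norm at most $2n$. The two Gaussian laws are therefore within total variation distance $n/q=o(1)$. It follows that
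\[
\Pr(\text{accept }f)\ge\Pr(\text{the run on $g$ accepts and evaluates no revealing point})-o(1).
\]
The test accepts $g$ with probability at least $2/3$. Hence the run on $g$ evaluates a revealing point with probability at least $1/3-o(1)$.

Given $I$, the run on $g$ is independent of $(v^t)_{t\notin I}$. By (\ref{eq:rare}), its $Q$ evaluations include a point of type (i) with probability $o(1)$. We conclude that
\begin{equation}\label{eq:reveal}
\Pr(\text{the run on $g$ evaluates a point of type (ii)})\ge1/3-o(1).
\end{equation}

\emph{Three choices of the parameters.} First take $\theta=2\eps$ and $\alpha=1$. Points of type (ii) exist only if $I\ne\emptyset$, which has probability at most $2n\eps$. So (\ref{eq:reveal}) gives $n\ge1/(6\eps)$.

For the other two bounds, take $\theta=1/2$ and $\alpha=3\eps$. The variables $(\xi_t,S_t)_t$ are independent of the cells, the set $I$ and the run on $g$, taken together. Given these three, an evaluated point $x$ is of type (ii) with probability at most
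\begin{equation}\label{eq:hit}
3\eps\sum_{t\in I:\,|A_t(x)|\le K}\varpi\{S:S\subseteq A_t(x)\}.
\end{equation}
If $\varpi$ is uniform on $\cR$, then (\ref{eq:hit}) is at most $3\eps n2^K/s$. A union bound over the evaluations and (\ref{eq:reveal}) give $Q\ge s/(9\cdot2^K\eps n)$.

Finally, let $j^*$ be a feature that belongs to $\Delta$ members of $\cR$, and let $\varpi$ be uniform on these members. With probability $1-o(1)$, the values $v^t_{j^*}$ for $t\in I$ are distinct. In that case, for every $x$, at most one $t\in I$ has $j^*\in A_t(x)$. So (\ref{eq:hit}) is at most $3\eps2^K/\Delta$, and (\ref{eq:reveal}) gives $Q\ge\Delta/(9\cdot2^K\eps)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:time}}\label{app:time}

We replace the comparison of Lemma \ref{lem:moments} by an explicit one. Let $k$ be the least integer with $2^k\ge2^{K+1}\Delta$. Independently draw uniform subsets $V,O\subseteq[p]$ and uniform vectors $a,e_1,\dots,e_p\in\mathbb F_2^k$. Write $e(\pi)=\sum_{j\in\pi}e_j$. Let $U$ be the set of $v\in V$ such that $e(\pi)\ne a$ whenever $v\in S\in\cR$ and $\pi\subseteq S\setminus\{v\}$. For $\vartheta\in\mathbb F_2^k$, let $w^\vartheta=\{j\notin V:\langle\vartheta,e_j\rangle=1\}$. Define the linear functional
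\[
\Lambda(H)=2^{-k}\sum_{\vartheta}(-1)^{\langle\vartheta,a\rangle}\big[H(w^\vartheta\cup U)-H(w^\vartheta)\big].
\]
For a monomial, $\Lambda(w_T)=0$ unless $\emptyset\ne T\cap V\subseteq U$. In that case, expansion into characters gives
\[
\Lambda(w_T)=2^{-|T\setminus V|}\sum_{\pi\subseteq T\setminus V}(-1)^{|\pi|}\,\one\{e(\pi)=a\}.
\]
By the definition of $U$, the functional annihilates constants and all monomials indexed by $\cR$. The comparison rejects if
\begin{equation}\label{eq:mask}
\Lambda\big(w\mapsto G(w\cap O)\big)=\sum_Tc_T\,\Lambda(w_T)\,\one\{T\subseteq O\}
\end{equation}
is nonzero. It uses $2^{k+1}\le C_K\Delta$ values of $G$.

Suppose that $c_T\ne0$ for some nonempty $T\notin\cR$. Fix $v\in T$ and put $\pi=T\setminus\{v\}$. With probability at least $2^{-K-k}$, we have $T\cap V=\{v\}$ and $a=e(\pi)$. Given this event, $e(\pi')=a$ has probability $2^{-k}$ for each $\pi'\ne\pi$.

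Consider the proper subsets of $\pi$, together with the subsets of $S\setminus\{v\}$ for $v\in S\in\cR$. There are at most $2^K\Delta$ such sets, and none equals $\pi$ because $T\notin\cR$. With conditional probability at least $1/2$, none of them has $e(\pi')=a$. Then $v\in U$ and $\Lambda(w_T)\ne0$. So (\ref{eq:mask}) is a nonzero polynomial of degree at most $K$ in the indicator of $O$, and it is nonzero with probability at least $2^{-K}$.

One comparison therefore rejects with probability at least $1/(C_K\Delta)$. Repeating it $2C_K\Delta$ times, rounded up, gives a faithfulness check with $C_Kb^{C_K}\Delta^2$ evaluations, as in Section \ref{app:checks}. The rest of the proof of Theorem \ref{thm:upper} is unchanged. Since $s,\Delta\le p^K$ and $D\le n$, the number of arithmetic operations is polynomial in $p$ and $n$. \hfill$\square$

\end{document}
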